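\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sto}{\mathrm{sto}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{The Price of Loss-Dependent Delay for Every Action Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

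\begin{document}
\maketitle

\begin{abstract}
When the delay of an observation depends on the loss it reports, multi-armed bandits (MAB) pay a dimension-free additive regret term, while some $n$-dimensional linear bandits pay $\sqrt n$ times more. We determine the minimax regret for \emph{every} set of $K$ actions, every horizon $T$ and every delay level, up to a factor $O(\log T\log(KT))$. The result covers both stochastic and adversarial loss-dependent delays, and one algorithm attains it without knowing the type or the level of the delay. It has three consequences. (1) Under stochastic delay, and allowing a learning cost polynomial in $n$, the delay term is dimension-free up to logarithms \emph{if and only if} polynomially many actions represent all the others with coefficients of polylogarithmic $\ell_1$ norm. Under adversarial delay, an analogous criterion applies to projective images of the action set. (2) An adversary who sees the losses and keeps up to $\sigma$ observations pending adds $\tilde\Theta(\sigma)$ regret in MAB and $\tilde\Theta(\sqrt n\,\sigma)$ in worst-case linear bandits, which resolves an open problem of Schlisselberg, Zhang and Mansour. For slates of $r\le\sqrt n$ items the price is $\tilde\Theta(r\sigma)$. (3) The two delay models have the same worst-case regret up to logarithms, yet on a fixed action set they can differ by a factor $\tilde\Theta(\sqrt n)$.
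\end{abstract}

\section{Introduction}

A learner that acts repeatedly must often choose its next action while earlier outcomes are still unreported. If reporting times are unrelated to outcomes, the learner simply has less data. If the two are related, as when failures take longer to confirm than successes, the available data are also biased. This second situation is known as \emph{loss-dependent delay}.

For stochastic multi-armed bandits (MAB), Joulani et al.~\cite{joulani} showed that delay enters the regret additively. Lancewicki et al.~\cite{lancewicki} removed the linear dependence of this term on the number of arms and allowed random delays that depend on the loss. If every arm has mean delay at most $\sigma$, the extra regret is $\tilde O(\sigma)$ even then~\cite{lancewicki,szm}.

For linear bandits in $\rr^n$, Howson et al.~\cite{howson} obtained a delay term of order $n^{3/2}\sigma$ with loss-independent delays. Schlisselberg, Zhang and Mansour~\cite{szm} made this term dimension-free and proved that stochastic loss-dependent delays cost $\tilde\Theta(\sqrt n\,\sigma)$ in the worst case. Their guiding question is when linear bandits can match the delay dependence of MAB. For loss-dependent delays the dimension cannot be the whole answer, because MAB is itself a linear bandit. Their lower bound concerns a specially chosen set of nearly orthogonal actions, and their upper bound charges $\sqrt n$ to all sets. They also leave \emph{adversarial} loss-dependent delay open, including for MAB. We therefore ask:

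\smallskip
\centerline{\emph{Which property of the action set determines the cost of loss-dependent delay?}}
\smallskip

We answer this for both delay models. Throughout, $\sigma$ bounds the mean delay in the stochastic model and the number of pending observations in the adversarial model.

\begin{itemize}[leftmargin=*,nosep]
\item \textbf{The minimax regret of every action set.} We define an experimental design problem whose objective is a sampling cost plus $\sigma$ times a weighted $\ell_1$ norm of the estimation weights. Its value determines the minimax regret up to a factor $O(\log T\log(KT))$ (Theorem~\ref{thm:main}). This holds for any symmetric convex parameter set, under a mild normalization. The two delay models differ only in how the $\ell_1$ norm is weighted.

\item \textbf{Adversarial loss-dependent delays.} Up to logarithms and lower-order terms, we obtain regret $\sqrt{KT}+\sigma$ for MAB and $\sqrt{nT}+\sqrt n\,\sigma$ for linear bandits. For the bases of any matroid of rank $r$ the delay term is $\tilde O(r\sigma)$, whatever the dimension. All three delay terms are tight in the worst case over their classes (Section~\ref{sec:adv}).

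\item \textbf{A geometric criterion and a separation.} The coefficient of $\sigma$ under stochastic delay is the best $\ell_1$-spanner constant of the action set at polynomial size. Under adversarial delay it is the worst such constant over a family of projective images (Theorem~\ref{thm:price}). The resulting regrets can differ by $\tilde\Theta(\sqrt n)$, and by no more (Theorem~\ref{thm:sep}).
\end{itemize}

\smallskip
In particular, a linear bandit tolerates stochastic loss-dependent delay as well as MAB exactly when it can be simulated by a MAB with polynomially many arms, using linear combinations that amplify errors only polylogarithmically. Table~\ref{tab} lists the rates.

\begin{table}[t]
\centering
\caption{\textbf{Cost of loss-dependent delay}, up to logarithmic factors. The first four rows give the delay term and the last gives the whole minimax regret. We know of no earlier bounds for the adversarial column.}
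\label{tab}
\small
\begin{tabular}{lccc}
\textbf{Action set} & \textbf{Stochastic (prior)} & \textbf{Stochastic (this work)} & \textbf{Adversarial (this work)}\\
\midrule
MAB & $\sigma$~\cite{lancewicki,szm} & $\sigma$ & $\sigma$\\
Worst case in $\rr^n$ & $\sqrt n\,\sigma$~\cite{szm} & $\sqrt n\,\sigma$ & $\sqrt n\,\sigma$\\
$r$-subsets, $r\le\sqrt n$ & at most $\sqrt n\,\sigma$~\cite{szm} & $r\sigma$ & $r\sigma$\\
Set of Theorem~\ref{thm:sep} & at most $\sqrt n\,\sigma$~\cite{szm} & $\sigma$ & $\sqrt n\,\sigma$\\
\midrule
Every set & --- & $\calC_\sto(T,\sigma)$ & $\calC_\adv(T,\sigma)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\textbf{Experimental design and minimax theory.} Our outer loop, which weights a design by estimated gaps and commits once exploration costs more than $T\eps$, follows RegretMED~\cite{regretmed}, an algorithm for bandits without delay. Extracting a design from an algorithm's play on a reference instance is the method behind lower bounds for the decision-estimation coefficient~\cite{fgh}. Chen and Rakhlin~\cite{chenrakhlin} extend that theory to contamination and statistical queries with immediate feedback. The duality between indistinguishability and linear estimators follows Donoho~\cite{donoho}. We also use the median of means~\cite{ny} and multiplicative weights~\cite{lw}.

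\textbf{Misspecification and corruption.} A factor $\sqrt n$ also arises in misspecified linear bandits~\cite{lsw}. That paper introduces the quantity we call $\lambda_s$ and shows that it governs the query complexity of noiseless estimation. Maran and Szepesv\'ari~\cite{maran} bound the amplification of misspecification by Lebesgue constants, which are unweighted versions of our $\Lambda$. For corrupted linear bandits, Liu et al.~\cite{liu} show that a unit of corruption costs $n$ in the worst case if the adversary sees the action and $\sqrt n$ if it does not. They also relate corruption to gap-dependent misspecification. Our adversary sees both the action and the loss, but the learner knows which observations are withheld.

\textbf{Other work on loss-dependent delay.} For MAB with stochastic delays, Han~\cite{han} obtains bounds involving only the delay quantiles of suboptimal arms. Our bounds use one delay level for all actions and concern the geometry of the action set.

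\section{Preliminaries}\label{sec:prelim}

\textbf{Learning model.} The learner knows a horizon $T\ge2$, a set $\A$ of $K$ actions spanning $\rr^n$ with $n\ge2$, and a closed convex parameter set $\Theta=-\Theta$ contained in
\[
\Theta_\A=\{\theta:|\ip{a,\theta}|\le1\text{ for all }a\in\A\}.
\]
In round $t$ it plays $a_t\in\A$ and incurs a loss $\ell_t\in[-1,1]$. Given $a_t$ and the past, this loss has mean $\ip{a_t,\theta^\star}$ for an unknown $\theta^\star\in\Theta$. Let $\Delta_\theta(a)=\ip{a,\theta}-\min_{b\in\A}\ip{b,\theta}$. The regret is $\R_T=\E\sum_{t\le T}\Delta_{\theta^\star}(a_t)$.

To fix the scale, we assume that $\Delta_\theta(a)\ge1$ for some $\theta\in\Theta$ and $a\in\A$. The model of~\cite{szm} is $\Theta=\Theta_\A$, where this is automatic: rescale a nonzero $\theta$ orthogonal to one action. Other choices of $\Theta$ give norm-constrained parameters, or kernel and Lipschitz classes on a finite domain.

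\textbf{Delay model.} The pair $(t,\ell_t)$ is \emph{pending} until it is delivered, at the end of round $t+d_t$. Fix $\sigma\in\{0,\dots,T\}$.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Loss-dependent stochastic delay} ($\sto$). The pair $(\ell_t,d_t)$ is a fresh draw from an unknown joint law that depends on $a_t$. Each action has mean delay at most $\sigma$.
\item \textbf{Loss-dependent adversarial delay} ($\adv$). At the end of round $t$, an adversary who has seen the whole history, including $a_t$ and $\ell_t$, chooses which observations to deliver. At most $\sigma$ may remain pending.
\end{itemize}
For $\bullet\in\{\sto,\adv\}$, the minimax regret $\R^\star_\bullet(T,\sigma)$ is the infimum over algorithms of the supremum of $\R_T$ over all such instances on the given $(\A,\Theta)$.

\textbf{Gap-weighted designs.} A \emph{profile at level $\eps\in(0,4]$} is a function $g=\Delta_\theta+\eps$ on $\A$ with $\theta\in\Theta$. Note that $\eps\le g\le6$. Set $\gamma=1/100$.

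\begin{definition}
A \emph{design} for $g$ is an allocation $x\in[0,\infty)^\A$ together with weights $W\in\rr^{\A\times\A}$ such that, for every $a\in\A$,
\begin{equation}\label{eq:design}
\sup_{\theta'\in\Theta}\Big|\Big\langle a-\sum_bW_{ab}\,b,\ \theta'\Big\rangle\Big|\le\gamma g(a),
\qquad
\sum_b\frac{W_{ab}^2}{x(b)}\le g(a)^2 .
\end{equation}
Here $0/0=0$ and $c/0=\infty$ for $c>0$. The \emph{support} of the design is $\{b:x(b)>0\}$. Its sampling cost and amplification factors are
\[
V=\sum_bx(b)g(b),\qquad
\Lambda_\sto=\max_a\frac{\sum_b|W_{ab}|\,\eps}{g(a)},\qquad
\Lambda_\adv=\max_a\frac{\sum_b|W_{ab}|\,g(b)}{g(a)} .
\]
\end{definition}

Thus, pulling each $b$ about $x(b)$ times costs regret about $V$ and estimates each action to an accuracy comparable to its gap. The choice $W=I$, $x=1/g^2$ is always a design. Our complexity measure is
\begin{equation}\label{eq:C}
\calC_\bullet(T,\sigma)=\sup_{\theta\in\Theta,\ \eps\in(0,4]}\ \min\Big\{T\eps,\ \inf_{\text{designs for }\Delta_\theta+\eps}\big(V+\sigma\Lambda_\bullet\big)\Big\}.
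\end{equation}
The inner infimum is a convex program. Since $\eps\le g$, we have $\Lambda_\sto\le\Lambda_\adv$ and $\calC_\sto\le\calC_\adv$.

\textbf{Additional notation.} We write $J=\lceil28\log_2(KT)\rceil$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$.

\section{Loss-Dependent Delays on Arbitrary Action Sets}\label{sec:main}

Our main result is that \eqref{eq:C} determines the regret.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $\A,\Theta,T,\sigma$ as in Section~\ref{sec:prelim} and both $\bullet\in\{\sto,\adv\}$,
\[
c\,\calC_\bullet(T,\sigma)\ \le\ \R^\star_\bullet(T,\sigma)\ \le\ C\log T\,\log(KT)\,\calC_\bullet(T,\sigma).
\]
One algorithm, given only $\A$, $\Theta$ and $T$, attains the upper bound for all $\sigma$ in both models.
\end{theorem}

It follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below. To see where the two amplification factors come from, suppose the learner is willing to spend regret $B$. Under stochastic delay it can sample any actions it likes and then wait $B/\eps$ rounds on a good action. After the wait, about a fraction $\sigma\eps/B$ of each action's samples can still be missing. Under adversarial delay, waiting does not help. The learner can afford $B/g(b)$ pulls of $b$, and the adversary can keep a fraction $\sigma g(b)/B$ of them pending forever. In either case the estimate of $a$ can be biased by $(\sigma\Lambda_\bullet/B)\,g(a)$, which is acceptable when $B\gtrsim\sigma\Lambda_\bullet$.

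\subsection{Upper Bound}\label{sec:upper}

Algorithm~\ref{alg} works in phases and keeps an estimate $\hat\theta$ whose profile is within a constant factor of the true one. It never eliminates actions, because an action known to be bad may be the one that keeps the amplification small.

The main difficulty is data collection. Replaying an action until enough of its samples arrive, as in the loss-independent algorithm of~\cite{szm}, would let the adversary choose sample sizes after seeing the losses. Moreover, a good design may be spread over far more than $T$ actions, so we cannot ask for a small missing fraction on each of them. We instead sample at random with importance weights, and measure the missing weight separately for each action being \emph{estimated}.

\textbf{Probes.} A \emph{probe} of a design $(x,W)$ consists of $J$ consecutive blocks of $N$ steps. At each step the learner forms the intensity
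\[
z=16\gamma^{-2}x+y,
\]
where the \emph{boost} $y\in[0,\infty)^\A$ is determined by what it has seen. It plays action $b$ with probability $z(b)/N$, which uses one round. With the remaining probability it moves to the next step without using a round. The integer $N$ is any upper bound on $\|z\|_1$ fixed at the start of the probe.

Let $I_j$ be the set of rounds of block $j$, and let $z_t$ be the intensity used for round $t$. Define
\begin{equation}\label{eq:YZ}
Y_j(a)=\sum_{t\in I_j}\frac{W_{a,a_t}\,\ell_t}{z_t(a_t)},\qquad
Z_j(a)=\sum_{t\in I_j\text{ pending}}\frac{|W_{a,a_t}|}{z_t(a_t)} .
\end{equation}
The learner can compute $Z_j(a)$, which can only decrease once block $j$ is over. Block $j$ is \emph{spoiled for $a$} while $Z_j(a)>\gamma g(a)$. The probe \emph{passes} if, at its end, fewer than $J/4$ blocks are spoiled for each $a$. It then outputs $\hat\mu(a)$, a median of $Y_1(a),\dots,Y_J(a)$ computed with pending losses replaced by zero.

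We use two probes, each with a budget $B\ge1$.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Waiting probe.} Use $y=0$. After the last block, play a minimizer of $g$ for $\lceil B/\eps\rceil$ more rounds.
\item \textbf{Hedging probe.} Let $k_j(a)$ count the blocks before $j$ that were spoiled for $a$ when they ended, and let $q_j(a)\propto2^{k_j(a)}$ be a distribution on $\A$. In block $j$ use
\[
y(b)=\frac{B}{J\Lambda_\adv}\sum_aq_j(a)\frac{|W_{ab}|}{g(a)}\qquad(y=0\text{ if }W=0).
\]
\end{itemize}
The hedging probe directs extra samples to the estimates that the adversary has attacked most often.

\begin{algorithm}[t]
\caption{Phased Design with Loss-Dependent Delays}\label{alg}
\begin{algorithmic}[1]
\State $\hat\theta\gets0$
\For{phases $\eps=4,2,1,\frac12,\dots$}
\State $g\gets\Delta_{\hat\theta}+\eps$
\For{$B=1,2,4,\dots$ with $B\le T\eps$, stopping as soon as a probe passes}
\If{some design for $g$ has $V\le B/J$}
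\State Run a waiting probe of such a design with the least $\Lambda_\sto$
\State Run a hedging probe of such a design with the least $\Lambda_\adv$
\EndIf
\EndFor
\If{no probe passed}
\State Commit: play a minimizer of $g$ in all remaining rounds
\EndIf
\State $\hat\theta\gets\arg\min_{\theta\in\Theta}\max_a|\ip{a,\theta}-\hat\mu(a)|/g(a)$, using the probe that passed
\EndFor
\end{algorithmic}
\end{algorithm}

The minima in Algorithm~\ref{alg} exist by compactness. With high probability, any probe that passes is accurate, whatever the delays were. This lets the algorithm find its budget by doubling. The next lemma says when the doubling stops.

\begin{lemma}\label{lem:pass}
Under stochastic delay, with probability at least $1-T^{-2}$, every waiting probe with $B\ge16\sigma\Lambda_\sto/\gamma$ passes. Under adversarial delay, every hedging probe with $B\ge16J\sigma\Lambda_\adv/\gamma$ passes.
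\end{lemma}

Summing the budgets over $O(\log T)$ phases gives the regret bound.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} has regret $O(J\log T\cdot\calC_\bullet(T,\sigma))$ in each model. Under stochastic delay, more precisely,
\[
\R_T=O\Big(\log T\cdot\sup_{\theta,\eps}\min\big\{T\eps,\ \inf_{\text{designs}}(JV+\sigma\Lambda_\sto)\big\}\Big).
\]
\end{theorem}

Both proofs are in Appendix~\ref{app:upper}. In the second bound, $\log K$ multiplies only the sampling cost.

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In each model, $\calC_\bullet(T,\sigma)=O(\R^\star_\bullet(T,\sigma))$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, turns any algorithm into a design. We run the algorithm on a scaled-down copy of $\theta$, withhold each observation of $b$ with probability $\tau(b)$, and let $x$ record the expected numbers of pulls. As in the lower bound of~\cite{szm}, changing the withheld losses moves the mean of $b$ by up to $\tau(b)$ without any visible effect. We take $\tau$ constant in the stochastic model and proportional to $g$ in the adversarial model.

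Low regret then forces every perturbation of the means that is hidden by withholding and noise together to be small at every action. Convex duality converts this statement into the weights $W$. The withholding probabilities become the weights of the $\ell_1$ norm.

\section{Loss-Dependent Adversarial Delay}\label{sec:adv}

In the adversarial model, Theorem~\ref{thm:upper} multiplies $\sigma$ by $\log K$. For designs with small support we can remove this factor, which matters for combinatorial action sets.

The \emph{queue probe} with parameter $\lambda$ samples an action more often when more of its observations are pending. If $m(b)$ observations of $b$ are currently pending, it uses
\[
y(b)=\kappa\,\frac{1+m(b)}{g(b)}\quad\text{on the support of the design},\qquad
\kappa=\frac{4\lambda(1+\ln T)}{\gamma J},
\]
and $y=0$ elsewhere. Successive withheld samples of an action then carry harmonically decreasing weights. This is an importance-weighted counterpart of the harmonic sum in the replay analysis of~\cite{szm}.

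\begin{lemma}\label{lem:queue}
Let $P,\lambda,s\ge1$ and $\eps_0\ge1/T$. Suppose every profile at every level $\eps\in[\eps_0,4]$ has a design with $V\le P/\eps$, $\Lambda_\adv\le\lambda$ and support size at most $s$. Modify Algorithm~\ref{alg} to run one queue probe of such a design per phase and to commit once $\eps<\eps_0$. Under adversarial delay, without knowing $\sigma$,
\[
\R_T=O\big(T\eps_0+JP/\eps_0+\lambda(\sigma+s)\log^2T\big).
\]
\end{lemma}

We apply the lemma to the identity design, to a G-optimal design of the rescaled actions $a/g(a)$, and to a design built from single exchanges of an optimal matroid basis.

\begin{theorem}\label{thm:rates}
Under adversarial loss-dependent delay with unknown $\sigma$, the following regrets are achievable.
\begin{enumerate}[label=(\alph*),nosep]
\item For MAB: $O\big(\sqrt{KT\log(KT)}+(\sigma+K)\log^2T\big)$.
\item For every $\A\subset\rr^n$: $O\big(\sqrt{nT\log(KT)}+\sqrt n\,(\sigma+n\log\log(n+2))\log^2T\big)$.
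\item For the indicator vectors of the bases of a rank-$r$ matroid on $n$ elements:\\ $O\big(r\sqrt{nT\log(KT)}+r(\sigma+nr)\log^2T\big)$.
\end{enumerate}
\end{theorem}

Since $\Lambda_\sto\le\Lambda_\adv$, Theorem~\ref{thm:upper} gives the same rates up to logarithms under stochastic delay. The delay term in (a) is necessary by Lemma~\ref{lem:base}. The next result shows that the one in (c) is necessary for slates. Taking $r=\lfloor\sqrt n\rfloor$ does the same for (b).

\begin{theorem}\label{thm:slates}
Let $\A=\{a\in\{0,1\}^n:\|a\|_1=r\}$ with $1\le r\le\sqrt n$, and let $\Theta=\Theta_\A$. In both models, $\R^\star_\bullet(T,\sigma)=\Omega(\min\{T,\ r\sigma/\log T\})$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:adv}.

\section{Dimension-Free Delay and Spanners}\label{sec:span}

We now identify the coefficient of $\sigma$ geometrically. Throughout this section $\Theta=\Theta_\A$. For a finite set $\mathcal X$, define the \emph{spanner constant}
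\[
\lambda_s(\mathcal X)=\inf\big\{\lambda>0:\ \mathcal X\subseteq\lambda\,\mathrm{conv}(S\cup-S)\text{ for some }S\subseteq\mathcal X,\ |S|\le s\big\}.
\]
For a profile $g$, let $\A/g=\{a/g(a):a\in\A\}$. Since $g$ is affine, this is a projective image of $\A$. Designs and spanners can be converted into each other.

\begin{lemma}\label{lem:span}
Let $g$ be a profile at level $\eps$, and let $s_T=\lceil C_0nT\log T\rceil$ for a large absolute constant $C_0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\lambda_s(\A)\le\lambda$, then $g$ has a design with $V\le6s\lambda^2/\eps^2$ and $\Lambda_\sto\le\lambda$.
\item If $\lambda_s(\A/g)\le\lambda$, then $g$ has a design with $V\le s\lambda^2/\eps$, $\Lambda_\adv\le\lambda$ and support size at most $s$.
\item Every design for $g$ with $V\le4T$ has $\Lambda_\adv\ge\lambda_{s_T}(\A/g)/2$.
\end{enumerate}
\end{lemma}

Consider action sets $\A_n\subset\rr^n$ with $\log|\A_n|\le\poly(n)$, and numbers $1\le p_n\le n$. We say that \emph{the price of delay is at most $p_n$} in model $\bullet$ if there are constants $\beta<1$ and $C$ with
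\begin{equation}\label{eq:price}
\R^\star_\bullet(T,\sigma)\le Cn^CT^\beta+Cp_n\,\sigma\log^C(nT)\qquad\text{for all }n,T,\sigma .
\end{equation}
Some limit on the first term is needed, since otherwise one could ignore the features and run a MAB algorithm. The second term contains no factor $\log K$.

\begin{theorem}\label{thm:price}
Under stochastic delay, the price is at most $p_n$ if and only if
\[
\lambda_{\poly(n)}(\A_n)\le p_n\,\polylog(n).
\]
Under adversarial delay, the price is at most $p_n$ if and only if, uniformly over all levels $\eps$ and all profiles $g$ at level $\eps$,
\[
\lambda_{\poly(4n/\eps)}(\A_n/g)\le p_n\,\polylog(4n/\eps).
\]
\end{theorem}

The case $p_n=1$ describes exactly which linear bandits have the delay dependence of MAB in the sense of \eqref{eq:price}. The two criteria really differ.

\begin{theorem}\label{thm:sep}
If $n>4\ln T$, there is a set of $T+n+1$ actions in $\rr^{n+1}$ such that, for all $1\le\sigma\le T$,
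\[
\R^\star_\sto(T,\sigma)=\tilde O\big(n^{1/3}T^{2/3}+\sigma\big),\qquad
\R^\star_\adv(T,\sigma)=\Omega\Big(\min\Big\{\sqrt{T\sigma},\ \sigma\sqrt{n/\log T}\Big\}\Big).
\]
For $T=n^4$ and $\sigma=n^3$, these are $\tilde O(\sigma)$ and $\Omega(\sigma\sqrt{n/\log n})$.
\end{theorem}

In this example, a cluster of nearly optimal actions is spanned well by a few very bad ones. Under stochastic delay the learner samples the bad actions briefly and waits inside the cluster. An adversary can spend its whole allowance on those few samples. By Theorem~\ref{thm:upper}, the design behind Theorem~\ref{thm:rates}(b) and Lemma~\ref{lem:base}, every action set satisfies $\R^\star_\adv=\tilde O(\sqrt n(\sqrt T+\sigma))=\tilde O(\sqrt n)\,\R^\star_\sto$. So this separation is the largest possible. The proofs for this section are in Appendix~\ref{app:span}.

\section{Discussion}

The cost of loss-dependent delay is set by the $\ell_1$ norm of the weights needed to extrapolate from affordable actions to all others. The factors $1$ and $\sqrt n$ are the two ends of its range.

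Several questions remain. The factor $\log(KT)$ in Theorem~\ref{thm:main} is polynomial in $n$ for exponentially large action sets. Theorem~\ref{thm:price} still identifies the price of delay for such sets, but we do not determine their sampling cost sharply. The design problem has order $K^2$ variables, and we make no claim of efficiency for implicitly described action sets. Finally, the lower bound uses the symmetry and convexity of $\Theta$, and it allows arbitrary joint laws of loss and delay. It therefore does not cover restricted couplings such as delay-as-payoff.

\appendix

\section{General Lemmas on Probes}\label{app:general}

This appendix applies to Algorithm~\ref{alg} and to its variant in Lemma~\ref{lem:queue}, in both delay models. For the analysis, we continue the interaction past round $T$ until the algorithm commits, with the adversary delivering everything immediately after round $T$. Every probe is then completed, and the regret can only increase.

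Probes are run only when $T\eps\ge1$. Hence at most $\log_2T+3$ phases contain probes, and there are at most $2(\log_2T+3)^2\le8T^2$ probes in all. Since $\log_2(17/16)<1/4-1/7$, the choice of $J$ gives
\begin{equation}\label{eq:J}
(17/16)^J\,2^{-J/4}\le2^{-J/7}\le(KT)^{-4}.
\end{equation}

\begin{lemma}\label{lem:count}
Suppose each of $J$ events has probability at most $1/16$ conditionally on the outcomes of the preceding ones. Then the probability that at least $J/4$ of them occur is at most $(KT)^{-4}$.
\end{lemma}
\begin{proof}
The number $X$ of events that occur satisfies $\E\,2^X\le(17/16)^J$. Apply Markov's inequality and \eqref{eq:J}.
\end{proof}

\begin{definition}
Let $\calE$ be the event that, in every probe and for every $a$, fewer than $J/4$ blocks satisfy
\[
\Big|Y_j(a)-\sum_bW_{ab}\ip{b,\theta^\star}\Big|>\gamma g(a).
\]
\end{definition}

Here $Y_j(a)$ includes the pending losses, so the delays affect it only through the boost.

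\begin{lemma}\label{lem:E}
$\Pr[\calE]\ge1-T^{-2}$.
\end{lemma}
\begin{proof}
Condition on everything that happened before a given step, including undelivered losses. The step's contribution to $Y_j(a)$ has mean $N^{-1}\sum_bW_{ab}\ip{b,\theta^\star}$, whatever the boost. By \eqref{eq:design} and $z\ge16\gamma^{-2}x$, its second moment is at most
\[
\frac1N\sum_b\frac{W_{ab}^2}{z(b)}\le\frac{\gamma^2g(a)^2}{16N}.
\]
Martingale increments are orthogonal. So, given the history before block $j$, the variable $Y_j(a)$ has mean $\sum_bW_{ab}\ip{b,\theta^\star}$ and variance at most $\gamma^2g(a)^2/16$. Chebyshev's inequality and Lemma~\ref{lem:count} bound the failure probability for one probe and one action by $(KT)^{-4}$. Finally, $8T^2K(KT)^{-4}\le T^{-2}$ because $K\ge2$.
\end{proof}

\begin{lemma}\label{lem:inv}
On $\calE$, at the start of every phase, the profile $g^\star=\Delta_{\theta^\star}+\eps$ satisfies, for all $a$,
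\[
|\ip{a,\hat\theta-\theta^\star}|\le\tfrac14g^\star(a)
\qquad\text{and}\qquad
\tfrac12g^\star(a)\le g(a)\le\tfrac32g^\star(a).
\]
\end{lemma}
\begin{proof}
We first check that the first claim implies the second. Let $\mu^\star=\min_b\ip{b,\theta^\star}$. Then $\ip{a,\hat\theta}-\mu^\star\ge\frac34\Delta_{\theta^\star}(a)-\eps/4\ge-\eps/4$ for every $a$, and $\ip{a,\hat\theta}-\mu^\star\le\eps/4$ for an optimal $a$. The two minima therefore differ by at most $\eps/4$, so $|g-g^\star|\le g^\star/4+\eps/4\le g^\star/2$.

The first claim holds when $\eps=4$ and $\hat\theta=0$. Suppose it holds in a phase in which a probe passes, and fix $a$. More than half of the blocks are both unspoiled for $a$ and within the deviation bound of $\calE$. In each such block, the pending losses, the sampling error and the bias in \eqref{eq:design} each contribute an error of at most $\gamma g(a)$. Hence $|\hat\mu(a)-\ip{a,\theta^\star}|\le3\gamma g(a)$.

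The new $\hat\theta$ fits $\hat\mu$ at least as well as $\theta^\star$ does. Therefore
\[
|\ip{a,\hat\theta-\theta^\star}|\le6\gamma g(a)\le9\gamma g^\star(a)\le18\gamma\big(\Delta_{\theta^\star}(a)+\eps/2\big).
\]
Since $18\gamma<1/4$, the first claim holds in the next phase.
\end{proof}

Call $\sum_tg(a_t)$, summed over the rounds of a probe, the \emph{cost} of the probe. On $\calE$, Lemma~\ref{lem:inv} gives $\Delta_{\theta^\star}\le2g$. If the algorithm commits at level $\eps_{\rm end}$, then on $\calE$
\begin{equation}\label{eq:acct}
\sum_{t\le T}\Delta_{\theta^\star}(a_t)\le2\,(\text{total cost of all probes})+2T\eps_{\rm end}.
\end{equation}
If $\sum_by(b)g(b)\le M$ at every step of a probe, then, given the history before the probe,
\begin{equation}\label{eq:cost}
\E[\text{cost of its }J\text{ blocks}]\le J(16\gamma^{-2}V+M).
\end{equation}

\section{Omitted Details in Section~\ref{sec:main}}

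\subsection{Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
\emph{Waiting probe.} An observation from the blocks that is still pending after the wait has delay greater than $B/\eps$. So at the end of the probe
\[
Z_j(a)\le\tilde Z_j(a):=\sum_{t\in I_j}\frac{|W_{a,a_t}|}{z_t(a_t)}\,\mathbf 1\{d_t>B/\eps\}.
\]
For each action, $\Pr[d>B/\eps]\le\sigma\eps/B$. Hence
\[
\E\tilde Z_j(a)\le\frac{\sigma\eps}B\sum_b|W_{ab}|\le\frac{\sigma\Lambda_\sto}B\,g(a).
\]
Given the history before the probe, the variables $\tilde Z_j(a)$ are independent across $j$. If $B\ge16\sigma\Lambda_\sto/\gamma$, each exceeds $\gamma g(a)$ with probability at most $1/16$. Apply Lemma~\ref{lem:count} and the same union bound as in Lemma~\ref{lem:E}.

\emph{Hedging probe.} If $W=0$, no block is ever spoiled. Otherwise, at the end of block $j$ at most $\sigma$ observations are pending. Using $z\ge y$,
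\[
\sum_aq_j(a)\frac{Z_j(a)}{g(a)}
=\sum_{t\in I_j\text{ pending}}\frac1{z_t(a_t)}\sum_aq_j(a)\frac{|W_{a,a_t}|}{g(a)}
\le\frac{\sigma J\Lambda_\adv}B\le\frac\gamma{16}.
\]
So the actions for which block $j$ is spoiled have $q_j$-mass at most $1/16$. The potential $\sum_a2^{k_j(a)}$ therefore grows by a factor of at most $17/16$ per block. By \eqref{eq:J}, every $a$ satisfies $2^{k_{J+1}(a)}\le K(17/16)^J<2^{J/4}$. A block that is unspoiled when it ends stays unspoiled, so the probe passes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a profile $g$, let $\psi(g)$ be the infimum over its designs of $JV+\sigma\Lambda_\sto$ in the stochastic model, and of $J(V+\sigma\Lambda_\adv)$ in the adversarial model. Let $\Psi=\sup_{\theta,\eps}\min\{T\eps,\psi(\Delta_\theta+\eps)\}$. Then $\Psi\le J\calC_\bullet$, so it suffices to prove $\R_T=O(\Psi\log T)$.

First, $\Psi\ge1/5$. Indeed, by our normalization some $a$ and $\theta'\in\Theta$ have $|\ip{a,\theta'}|\ge1/2$. For the profile $g\equiv1$, condition \eqref{eq:design} and Cauchy--Schwarz then give $1/2-\gamma\le\sum_b|W_{ab}|\le\sqrt V$.

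Assume $\calE$ and, in the stochastic model, the event of Lemma~\ref{lem:pass}. Their failure contributes $O(1)$ to the regret. If $B>1600\psi(g)$, then some design with $V\le B/J$ meets the condition of Lemma~\ref{lem:pass}. So does the design chosen by the algorithm, and a probe passes at this budget.

Let $\bar B=1+3200\Psi$. A budget $B>1$ is tried only if $B\le T\eps$ and $B/2\le1600\psi(g)$. Hence every budget tried is at most $\bar B$. In the phase where the algorithm commits, either $T\eps<1$, or a budget $B>T\eps/2$ was unsuccessful and so $T\eps\le3200\psi(g)$. In both cases $T\eps_{\rm end}\le\bar B$.

By \eqref{eq:acct}, on the assumed events the regret is at most $2\bar B$ plus twice the total cost of the probes with budget at most $\bar B$. This total is nonnegative, so it is enough to bound its unconditional expectation. In a hedging probe, $\sum_by(b)g(b)\le B/J$ by the definition of $\Lambda_\adv$. In a waiting probe, the wait costs $\eps\lceil B/\eps\rceil\le5B$. Since $V\le B/J$, inequality \eqref{eq:cost} shows that either probe has expected cost $O(B)$. The budgets in a phase double, and there are $O(\log T)$ phases. Thus $\R_T=O(\bar B\log T)=O(\Psi\log T)$.
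\end{proof}

\subsection{Lower Bound}\label{app:lower}

We begin with a bound that holds for every action set.

\begin{lemma}\label{lem:base}
In both models, $\R^\star_\bullet(T,\sigma)\ge\max\{\sqrt T/16,\ \sigma/2\}$.
\end{lemma}
\begin{proof}
Take $\theta\in\Theta$ with a gap of at least $1$. For $\eta\in(0,1]$, every $a$ satisfies $\Delta_{\eta\theta}(a)+\Delta_{-\eta\theta}(a)\ge\eta$. Consider the two instances $\pm\eta\theta$ with losses in $\{-1,1\}$.

Take $\eta=1/(4\sqrt T)$ and no delay. The relative entropy between the two transcripts is at most $4T\eta^2/(1-\eta^2)\le4/15$, so their total variation distance is below $1/2$. The two regrets sum to at least $\eta T/2=\sqrt T/8$.

Next take $\eta=1$ and constant delay $\sigma$, which both models allow. The first $\sigma$ actions have the same law in both instances, so the two regrets sum to at least $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
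Fix an algorithm with worst-case regret $R$ in model $\bullet$, and let $Q=R+\sigma+\sqrt T$. By Lemma~\ref{lem:base}, $Q\le19R$. Fix a profile $g=\Delta_\theta+\eps$ and set
\[
\alpha=\gamma/4,\qquad c_1=8/\alpha,\qquad t_0=\lceil c_1Q/\eps\rceil,\qquad\rho=\frac{\sigma}{24c_1Q}.
\]
If $t_0>T$, then $T\eps\le c_1Q$, and this profile contributes $O(R)$ to \eqref{eq:C}. So assume $t_0\le T$. We construct a design for $g$ with $V+\sigma\Lambda_\bullet=O(Q)$.

Note that $c_1Q\le t_0\eps\le2c_1Q$. Let $\tau(b)=\rho\eps$ in the stochastic model and $\tau(b)=\rho g(b)$ in the adversarial model. In both, $\tau\le\rho g\le1/4$.

\emph{Step 1: a family of instances.} Let $f(b)=\alpha\ip{b,\theta}$ and
\[
\mathcal H=\big\{b\mapsto\tfrac14\ip{b,\theta'}:\theta'\in\Theta\big\}\subset\rr^\A .
\]
For $h\in\mathcal H$, the function $f+h$ comes from a parameter in $\Theta$, because $\Theta$ is convex and contains $0$. Write $h=u+v$, where $v(b)$ is $h(b)$ clipped to $[-\tau(b),\tau(b)]$. Then $|u|\le1/4$.

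In instance $h$, a pull of $b$ produces a loss in $\{-1,1\}$ and possibly a \emph{mark}, independently of the past, with
\[
\Pr[\ell=\pm1,\text{ marked}]=\frac{\tau(b)\pm v(b)}2,\qquad
\Pr[\ell=\pm1,\text{ unmarked}]=\frac{1-\tau(b)\pm(f(b)+u(b))}2 .
\]
The mean loss is $f(b)+h(b)$. A mark has probability $\tau(b)$ for every $h$, and each unmarked outcome has probability at least $1/8$. Unmarked observations are delivered at once.
\begin{itemize}[leftmargin=*,nosep]
\item In the stochastic model, marked observations have delay $t_0$. The mean delay is $\rho\eps t_0\le\sigma$. Let $\nu=t_0$.
\item In the adversarial model, the first $\sigma$ marked observations are withheld past round $T$, and later ones are delivered at once. Let $\nu$ be the smaller of $t_0$ and the round of the $(\sigma+1)$-st mark.
\end{itemize}
All these instances are admissible. Let $o_t=\ell_t$ if round $t$ is unmarked and $o_t=\bot$ otherwise. In each round $t\le\nu$, the learner's information is determined by the earlier pairs $(a_i,o_i)$.

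Let $\mathbb P_h$ be the law of $(a_t,o_t)_{t\le\nu}$ in instance $h$. Let $N(b)$ count the pulls of $b$ up to round $\nu$, and define
\[
\bar x(b)=\E_0N(b),\qquad x(b)=\bar x(b)+1/K .
\]
The regret guarantee in instance $0$ gives $\alpha\sum_b\bar x(b)\Delta_\theta(b)\le Q$. Therefore
\begin{equation}\label{eq:x}
\sum_b\bar x(b)g(b)\le Q/\alpha+t_0\eps\le3c_1Q,\qquad
\sum_b\bar x(b)\tau(b)\le3c_1\rho Q=\sigma/8 .
\end{equation}
The last sum is the expected number of marks up to round $\nu$. By Markov's inequality, $\mathbb P_0[\nu<t_0]\le1/8$.

\emph{Step 2: hidden perturbations are small everywhere.} Define the compact symmetric convex set
\[
\mathcal U=\Big\{u+v:\ \sum_bx(b)u(b)^2\le\frac1{256},\ \ |v(b)|\le\tau(b)\text{ for all }b\Big\}.
\]
We claim that
\begin{equation}\label{eq:small}
|h(a)|\le\alpha g(a)\qquad\text{for all }h\in\mathcal H\cap\mathcal U\text{ and }a\in\A .
\end{equation}
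Fix such an $h$. Clipping minimizes each $|u(b)|$, so the decomposition of Step 1 satisfies $\sum_bx(b)u(b)^2\le1/256$. For one pull of $b$, the relative entropy between the laws of $o_t$ in instances $0$ and $h$ is at most their $\chi^2$ divergence, which is at most $2\cdot8\cdot(u(b)/2)^2=4u(b)^2$. The chain rule up to the bounded stopping time $\nu$ gives
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_h)\le4\sum_b\bar x(b)u(b)^2\le1/64 .
\]
By Pinsker's inequality, the total variation distance is at most $1/8$.

Consider the events
\[
G_1=\Big\{\sum_bN(b)\big[(f+h)(b)-\min(f+h)\big]\le4Q\Big\},\qquad
G_2=\Big\{\sum_bN(b)|h(b)|\le4Q\Big\}.
\]
The regret guarantee in instance $h$ gives $\mathbb P_h[G_1]\ge3/4$, so $\mathbb P_0[G_1]\ge5/8$. By \eqref{eq:x} and Cauchy--Schwarz,
\[
\E_0\sum_bN(b)|h(b)|\le\sigma/8+\sqrt T/16\le Q,
\]
so $\mathbb P_0[G_2]\ge3/4$. Since $5/8-1/4-1/8>0$, some transcript lies in $G_1\cap G_2$ and has $\nu=t_0$. For this transcript and any $a$,
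\[
4Q\ge\sum_bN(b)\big[f(b)+h(b)-f(a)-h(a)\big]\ge-t_0\alpha\Delta_\theta(a)-4Q-t_0h(a).
\]
Thus $-h(a)\le\alpha\Delta_\theta(a)+8Q/t_0\le\alpha g(a)$. Applying the same argument to $-h$ proves \eqref{eq:small}.

\emph{Step 3: duality.} The support function of $\mathcal U$ at $w$ is $\frac1{16}(\sum_bw_b^2/x(b))^{1/2}+\sum_b\tau(b)|w_b|$. Apply Lemma~\ref{lem:dual} to the coordinate functional $h\mapsto h(a)$. By \eqref{eq:small}, it gives a vector $(W_{ab})_b$ with
\[
\frac14\sup_{\theta'\in\Theta}\Big|\Big\langle a-\sum_bW_{ab}b,\theta'\Big\rangle\Big|
+\frac1{16}\Big(\sum_b\frac{W_{ab}^2}{x(b)}\Big)^{1/2}
+\sum_b\tau(b)|W_{ab}|\ \le\ \alpha g(a).
\]
All three terms are nonnegative. Since $4\alpha=\gamma$ and $16\alpha\le1$, the first two show that $(x,W)$ is a design for $g$. The third gives $\rho\Lambda_\bullet\le\alpha$, that is, $\sigma\Lambda_\bullet\le192Q$. By \eqref{eq:x}, $V\le3c_1Q+6$. Hence $V+\sigma\Lambda_\bullet=O(Q)=O(R)$.
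\end{proof}

\section{Omitted Details in Section~\ref{sec:adv}}\label{app:adv}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Since $m(b)\le T$, the integer $N$ can be chosen without knowing $\sigma$. Fix a probe and an action $b$ in the support. List, in time order, the pulls of $b$ in the probe that are pending at its end. When the $i$-th was made, the previous $i-1$ were already pending, so the intensity of $b$ was at least $\kappa i/g(b)$. The list has at most $T$ entries. For every $a$, it follows that
\[
\sum_{j=1}^JZ_j(a)\le\frac{1+\ln T}\kappa\sum_b|W_{ab}|g(b)\le\frac{(1+\ln T)\lambda}\kappa\,g(a)=\frac J4\,\gamma g(a).
\]
So fewer than $J/4$ blocks are spoiled for $a$, and every probe passes.

At each step $\sum_by(b)g(b)\le\kappa(s+\sigma)$. By \eqref{eq:cost}, the phase at level $\eps$ has expected cost $O(JP/\eps+\lambda(s+\sigma)\log T)$. Sum over the $O(\log T)$ dyadic levels $\eps\ge\eps_0$, and apply \eqref{eq:acct} and Lemma~\ref{lem:E}.
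\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
In each case we give a design for every profile $g$ with $\sum_bW_{ab}b=a$. We then apply Lemma~\ref{lem:queue} with $\eps_0=\sqrt{JP/T}$.

(a) Take $W=I$ and $x=1/g^2$. Then $P=s=K$ and $\lambda=1$.

(b) Write $\tilde a=a/g(a)$, and take $\pi$ and $G$ from Lemma~\ref{lem:kw} for these vectors. Set
\[
W_{ab}=\frac{g(a)}{g(b)}\,\pi(b)\,\tilde a^\top G^{-1}\tilde b,\qquad x(b)=\frac{2n\,\pi(b)}{g(b)^2}.
\]
Then $\sum_bW_{ab}b=a$ and $\sum_bW_{ab}^2/x(b)=g(a)^2\,\tilde a^\top G^{-1}\tilde a/(2n)\le g(a)^2$. Also $V\le2n/\eps$. By Cauchy--Schwarz, $\Lambda_\adv=\max_a\sum_b\pi(b)|\tilde a^\top G^{-1}\tilde b|\le\sqrt{2n}$.

(c) We may assume that there are at least two bases, and we work in their span. Let $a^\circ$ minimize $g$. Call a basis a \emph{neighbor} if it differs from $a^\circ$ by one exchange. There are at most $nr$ neighbors. By Lemma~\ref{lem:brualdi}, each basis can be written as
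\[
a=b_1+\dots+b_k-(k-1)a^\circ
\]
with $0\le k\le r$ distinct neighbors $b_i$. Take these coefficients as the row $a$ of $W$.

If $g=\Delta_\theta+\eps$, then $\sum_i\Delta_\theta(b_i)=\Delta_\theta(a)$. Hence $g(b_i)\le g(a)$ and
\[
\sum_b|W_{ab}|g(b)\le\Delta_\theta(a)+2r\eps\le2r\,g(a).
\]
Put $x(a^\circ)=2r^2/\eps^2$, put $x(b)=2r/g(b)^2$ on the neighbors, and put $x=0$ elsewhere. Then $\sum_bW_{ab}^2/x(b)\le g(a)^2/2+\eps^2/2\le g(a)^2$. So we may take $P=4nr^2$, $\lambda=2r$ and $s=nr+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slates}]
Consider any design for the profile $g\equiv1$, given by $\theta=0$ and $\eps=1$. Let $k=\lceil\log_2T\rceil+1$ and $F_a=\{b:\ip{a,b}\ge k\}$. Apply \eqref{eq:design} with $\theta'=a/r\in\Theta$, and use Cauchy--Schwarz on $F_a$:
\[
1-\gamma\le\sum_b|W_{ab}|\frac{\ip{a,b}}r\le\frac kr\Lambda_\sto+\Big(\sum_{b\in F_a}x(b)\Big)^{1/2}.
\]
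For a fixed $b$ and a uniformly random $a$,
\[
\Pr[b\in F_a]\le\binom rk(r/n)^k\le1/k!\le1/T .
\]
Averaging over $a$ gives $0.99\le k\Lambda_\sto/r+\sqrt{V/T}$. So either $V\ge T/5$ or $\Lambda_\sto\ge r/(2k)$. Hence $\calC_\adv\ge\calC_\sto\ge\min\{T/5,\ r\sigma/(2k)\}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Omitted Details in Section~\ref{sec:span}}\label{app:span}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
(a) Write $a=\sum_{b\in S}W_{ab}b$ with $\sum_b|W_{ab}|\le\lambda$, and put $x=\lambda^2/\eps^2$ on $S$. Then $\sum_bW_{ab}^2/x(b)\le\eps^2\le g(a)^2$. The bounds on $V$ and $\Lambda_\sto$ follow from $\eps\le g\le6$.

(b) Write $a/g(a)=\sum_{b\in S}U_{ab}\,b/g(b)$ with $\sum_b|U_{ab}|\le\lambda$. Put $W_{ab}=U_{ab}\,g(a)/g(b)$, and $x=\lambda^2/g^2$ on $S$. Substituting gives \eqref{eq:design} and the stated bounds.

(c) Write $\tilde b=b/g(b)$ and $\Lambda=\Lambda_\adv$. Take any $\theta'$ with $\max_b|\ip{\tilde b,\theta'}|=1$, and let $a$ attain the maximum. Since $g\le6$, we have $\theta'/6\in\Theta_\A$. By \eqref{eq:design},
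\[
(1-6\gamma)g(a)\le\sum_b|W_{ab}|\,g(b)\,|\ip{\tilde b,\theta'}| .
\]
In particular $\Lambda>0$. Let $F=\{b:|\ip{\tilde b,\theta'}|>1/(2\Lambda)\}$. The terms outside $F$ sum to at most $g(a)/2$. By Cauchy--Schwarz and \eqref{eq:design}, the terms in $F$ sum to at most
\[
g(a)\Big(\sum_{b\in F}x(b)g(b)^2\Big)^{1/2}\le g(a)\Big(6\sum_{b\in F}x(b)g(b)\Big)^{1/2}.
\]
Hence $\sum_{b\in F}x(b)g(b)\ge0.44^2/6\ge1/32$.

Give the point $\tilde b$ probability $x(b)g(b)/V$. The set $F$ is cut out by two open halfspaces, one of which has probability at least $1/(256T)$. By Lemma~\ref{lem:net}, a single set $S$ of at most $s_T$ actions meets $F$ for every choice of $\theta'$. By homogeneity,
\[
\max_{b\in\A}|\ip{\tilde b,\theta'}|\le2\Lambda\max_{b\in S}|\ip{\tilde b,\theta'}|\qquad\text{for all }\theta'\in\rr^n .
\]
This inequality between support functions says that $\A/g\subseteq2\Lambda\,\mathrm{conv}\{\pm\tilde b:b\in S\}$.
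\end{proof}

We record the non-asymptotic bounds that follow.

\begin{corollary}\label{cor:span}
Let $\Theta=\Theta_\A$. If $\lambda_s(\A)\le\lambda$, then
\begin{equation}\label{eq:spanup}
\R^\star_\sto(T,\sigma)=O\big(\log T\cdot\big[(Js\lambda^2)^{1/3}T^{2/3}+\lambda\sigma\big]\big).
\end{equation}
For every profile $g$ at level $\eps$,
\begin{equation}\label{eq:spanlow}
\calC_\adv(T,\sigma)\ge\min\{T\eps,\ \sigma\lambda_{s_T}(\A/g)/2\},
\end{equation}
and the same bound holds for $\calC_\sto$ when $g\equiv1$ and $\eps=1$.
\end{corollary}
\begin{proof}
For \eqref{eq:spanup}, insert Lemma~\ref{lem:span}(a) into Theorem~\ref{thm:upper} and use $\min\{T\eps,M/\eps^2\}\le M^{1/3}T^{2/3}$. For \eqref{eq:spanlow}, every design either has $V>4T\ge T\eps$ or is covered by Lemma~\ref{lem:span}(c). When $g\equiv1$, the two amplification factors coincide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
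\emph{Sufficiency.} In the stochastic model, \eqref{eq:spanup} gives \eqref{eq:price} for any $\beta\in(2/3,1)$, since $J\le\poly(n)\log T$.

In the adversarial model, suppose the spanners have size at most $(4n/\eps)^k$. Take $\eps_0=T^{-1/(k+2)}$. By Lemma~\ref{lem:span}(b), Lemma~\ref{lem:queue} applies with $s=(4n/\eps_0)^k$, $\lambda=p_n\polylog(nT)$ and $P=s\lambda^2$. The regret is at most
\[
\poly(n)\,\polylog(T)\,T^{(k+1)/(k+2)}+p_n\,\sigma\,\polylog(nT).
\]
This gives \eqref{eq:price} for any $\beta\in(\frac{k+1}{k+2},1)$.

\emph{Necessity.} Assume \eqref{eq:price}. By Theorem~\ref{thm:lower}, the same inequality holds for $\calC_\bullet$ after increasing $C$, and we may take $C\ge1$. Fix a profile $g$ at level $\eps$, with $g\equiv1$ in the stochastic model. Set
\[
T=\lceil(4n/\eps)^k\rceil,\qquad
\sigma=\Big\lfloor\frac{T\eps}{4Cp_n\log^C(nT)}\Big\rfloor .
\]
For a large enough $k$, depending only on $C$ and $\beta$, we have $Cn^CT^\beta\le T\eps/4$ and $1\le\sigma\le T$. Then $\calC_\bullet(T,\sigma)\le T\eps/2$. By \eqref{eq:spanlow},
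\[
\lambda_{s_T}(\A_n/g)\le T\eps/\sigma\le p_n\,\polylog(4n/\eps),
\]
and $s_T\le\poly(4n/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $e_0,\dots,e_n$ be the standard basis and let $q=2\sqrt{\ln T/n}<1$. Choose sign vectors $v_1,\dots,v_T$ on the coordinates $1,\dots,n$ with $|\ip{v_j,v_k}|\le qn$ for $j\ne k$. They exist because, by Hoeffding's inequality, a random pair fails with probability at most $2/T^2$, and there are fewer than $T^2/2$ pairs. Let
\[
b_j=e_0+v_j/n,\qquad\A=\{e_0,\dots,e_n\}\cup\{b_1,\dots,b_T\}.
\]
Since $\|b_j\|_1=2$, we have $\lambda_{n+1}(\A)\le2$. The stochastic bound follows from \eqref{eq:spanup}.

For the adversarial bound, take $\theta=-e_0$ and $\eps=\sqrt{\sigma/T}\le1$. Then $g(b_j)=g(e_0)=\eps$, and $g(e_i)=1+\eps$ for $i\ge1$. Consider any design for $g$. For each $j$,
\[
\sum_k|W_{b_jb_k}|+\frac1\eps\sum_{i\ge1}|W_{b_je_i}|\le\Lambda_\adv .
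\]
Applying \eqref{eq:design} to the action $b_j$ and the parameter $v_j\in\Theta_\A$ gives
\[
1-\gamma\le|W_{b_jb_j}|+q\sum_{k\ne j}|W_{b_jb_k}|+\sum_{i\ge1}|W_{b_je_i}|
\le|W_{b_jb_j}|+\max\{q,\eps\}\Lambda_\adv .
\]
So either $\Lambda_\adv\ge1/(4\max\{q,\eps\})$, or $|W_{b_jb_j}|\ge1/2$ for all $j$. In the second case $x(b_j)\ge1/(4\eps^2)$ for all $j$, and $V\ge T/(4\eps)\ge T\eps/4$. Hence
\[
\calC_\adv\ge\tfrac14\min\{T\eps,\ \sigma/\eps,\ \sigma/q\}=\tfrac14\min\{\sqrt{T\sigma},\ \sigma/q\},
\]
and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[{Special case of \cite[Corollary 16.4.1]{rock}}]\label{lem:dual}
Let $\mathcal H,\mathcal U\subset\rr^K$ be nonempty compact convex sets, each symmetric about the origin. For every $\xi\in\rr^K$,
\[
\max_{h\in\mathcal H\cap\mathcal U}\ip{\xi,h}=\min_{w\in\rr^K}\Big(\max_{h\in\mathcal H}\ip{\xi-w,h}+\max_{h\in\mathcal U}\ip{w,h}\Big).
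\]
\end{lemma}

\begin{lemma}[{\cite[Lemma 3.9]{todd}; see also \cite{lsw}}]\label{lem:kw}
For any finite family $(\tilde b)$ spanning $\rr^n$, there is a distribution $\pi$ on $O(n\log\log(n+2))$ of its members such that $G=\sum_b\pi(b)\tilde b\tilde b^\top$ is invertible and $\tilde b^\top G^{-1}\tilde b\le2n$ for every member.
\end{lemma}

\begin{lemma}[\cite{brualdi}]\label{lem:brualdi}
For any bases $X,X'$ of a matroid, there is a bijection $\phi:X'\setminus X\to X\setminus X'$ such that $(X\setminus\{\phi(e)\})\cup\{e\}$ is a basis for every $e\in X'\setminus X$.
\end{lemma}

\begin{lemma}[The $\eps$-net theorem for halfspaces \cite{behw}]\label{lem:net}
For any finitely supported distribution on $\rr^n$ and any $\eta\in(0,1/2]$, some set of $O((n/\eta)\log(1/\eta))$ support points meets every open halfspace of probability at least $\eta$.
\end{lemma}

\end{document}
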